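\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bw}{\boldsymbol{w}}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Partitioning Random Devices into Balanced Cohorts: Optimal Collective Divergence, up to Logarithms, for Strictly Mixable Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
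\maketitle

\begin{abstract}
In federated learning (FL), devices with skewed data form a representative group when their skews cancel. This paper determines how well they can cancel when every device must take part. Let $V$ devices have i.i.d.\ profiles in $\R^d$, such as label histograms, and let cohorts have a fixed size $m\ge3$. We assume that the profile distribution has bounded support and a mildly regular density. We also assume that it is strictly $m$-mixable, meaning that $m$ copies can be coupled to have a constant sum with room to spare. We prove that, with high probability, all devices can be partitioned into cohorts whose means are within $V^{-(m-1)/d}(\ln V)^{O(1)}$ of the global mean. No schedule with equal participation has a better exponent, and without mixability the error does not tend to zero. For Dirichlet label skew with $C$ classes and a large enough fixed $m$, the optimal imbalance is therefore $V^{-(m-1)/(C-1)}$ up to logarithmic factors. The same theorem gives the optimum of 3-Partition on uniform random numbers as $V^{-2}$, up to logarithmic factors. The proof builds absorbers from random circulations on expander graphs. It establishes the existence of the partition and does not give an efficient algorithm for finding it.
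\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, limited bandwidth allows only a small cohort of devices to upload in each round. When local data are heterogeneous, the average gradient of that cohort differs from the global gradient.

Chen, Yan, Sun, Zhou and Niu \cite{fedcgd} argue that this difference should be treated as a property of the group. They bound the convergence error by the \emph{collective gradient divergence} (CGD) of the scheduled devices, and bound the CGD by the distance between the cohort's label histogram and the global one. Their scheduling problem is NP-hard, by reduction from Partition, and they solve it heuristically. This leaves open how small the collective divergence can be made, and how it depends on the sizes of the cohort and of the population.

One well-balanced cohort does not answer the question, because a scheduler that reuses it ignores the data of all other devices. We ask for a partition of the \emph{whole} population into balanced cohorts, which can then be served in turn.

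A counting argument suggests the answer. Each of $V$ devices has about $V^{m-1}$ possible sets of $m-1$ partners. In $d$ dimensions, a given set balances it to within $\varepsilon$ with probability about $\varepsilon^d$. Hence $\varepsilon$ cannot be much smaller than $V^{-(m-1)/d}$. Attaining this limit is the difficult part. Near it, each device lies in only polylogarithmically many balanced cohorts, and these must fit together with no device left over. They are also strongly dependent, since all of them are determined by $V$ random vectors.

The contributions are as follows.

(1) For fixed $d$ and $m\ge3$, the limit $V^{-(m-1)/d}$ is attained up to logarithmic factors, simultaneously by all cohorts of a partition. This holds for strictly $m$-mixable populations with a regular density (Assumption \ref{assu1}), and different coordinates may have different tolerances.

(2) The exponent is optimal even among randomized schedules with equal participation. If the population is not $m$-mixable, the imbalance stays bounded away from zero.

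(3) The assumptions are verified for every Dirichlet label distribution and all sufficiently large $m$, and for explicit cohort sizes when the class proportions are rational. A bandwidth budget with constant slack does not change the exponent when the demands are independent of the labels and satisfy the same assumptions.

(4) A method is given for finding perfect matchings in zero-sum hypergraphs of polylogarithmic degree. It determines the exponent of random 3-Partition, and of partitioning uniform random numbers into groups of any fixed size $m\ge3$.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:analysis} states the main theorems and derives the upper bound from four lemmas. Section \ref{sec:sched} applies the results to classification, and Section \ref{sec:concl} concludes. The remaining proofs are in the appendices.

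\section{Related Work}\label{sec:related}
Complementary devices are grouped in Astraea \cite{astraea}, D-Cliques \cite{dcliques}, Fed-CBS \cite{fedcbs} and FedCGD \cite{fedcgd}. Convergence bounds for cyclic participation take the heterogeneity between groups as a given parameter \cite{cho}. Similar partitions are sought in experimental design \cite{whomp}. These works do not determine the best achievable balance as a function of $V$.

For arbitrary bounded vectors, discrepancy theory gives cohort means within $O(d/m)$ of the global mean \cite{barany}, a bound that does not improve with $V$. For random inputs, the optimum is understood when there are two large groups \cite{kklo,bcp,tmr}, and online assignment to a fixed number of groups is studied in \cite{aru}. Groups of size two lead to minimax matching, which has different rates in low dimension \cite{leighton,shor}. To our knowledge, the optimal exponent was not previously known for groups of any fixed size $m\ge3$, even for uniform numbers. Complete mixability was introduced in \cite{wang}. Our strict version resembles the interior condition for stable bin packing in \cite{cw}.

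If cohorts were balanced independently of each other, the question would be Shamir's problem, solved by Johansson, Kahn and Vu \cite{jkv}. It would also follow from the threshold theorems of Frankston, Kahn, Narayanan and Park \cite{fknp} and of Park and Pham \cite{pp}. These results need independent edges. The closest result for dependent edges is due to M\"uyesser and Pokrovskiy \cite{mp}. They find zero-sum perfect matchings in random subsets of a finite group of order $K$, for subsets of size at least $K^{1-c}$ with a very small $c>0$. Our setting is real-valued, and corresponds to about $K^{1/(m-1)}$ points among $K$ possible values. The edge density is about $V^{-(m-1)}$, well below the density $V^{-m/2}$ at which absorbers of bounded size are available \cite{fk}.

We use the absorbing method of R\"odl, Ruci\'nski and Szemer\'edi \cite{rrs}, the fragment argument of \cite{pp}, the cycle bases of Freedman and Hastings \cite{fh}, and the coloring theorem of Molloy and Reed \cite{mr}. Absorption has been used before to construct spread measures \cite{sss}. Here spread measures are used to construct the absorber.

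\section{System Model}\label{sec:model}
\subsection{Federated Learning with Cohorts}
There are $V$ devices with equal amounts of data, and $C$ classes. Device $v$ has label histogram $\bp_v$. As in \cite{fedcgd}, its loss is $f_v=\sum_c p_{v,c}F_c$, where $F_c$ is the loss of class $c$. The global loss is $F=\frac1V\sum_v f_v$, and the global histogram is $\bar\bp=\frac1V\sum_v\bp_v$.

A \emph{cohort} $\Pi$ is a set of $m$ devices, and $\bp_\Pi$ is its mean histogram. If $\|\nabla F_c-\nabla F_C\|\le G$ for all $c$, then the CGD satisfies, at every model $\bw$,
\begin{equation}\label{eq:cgd}
\Delta(\Pi)=\Big\|\frac1m\sum_{v\in\Pi}\nabla f_v(\bw)-\nabla F(\bw)\Big\|\le G\,\|\bp_\Pi-\bar\bp\|_1 .
\end{equation}
A \emph{fair schedule} is a probability distribution on cohorts that includes each device with probability $m/V$. Serving the cohorts of a partition in turn is the strongest form of fairness, since each device uploads exactly once every $V/m$ rounds.

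\subsection{Device Population}
Each device has a \emph{profile} $x_v\in\R^d$. It may consist of the first $C-1$ entries of $\bp_v$, possibly followed by a bandwidth demand. The profiles are i.i.d.\ with law $\nu$, and $\bar x$ is their average. Given tolerances $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)\in(0,1]^d$, a cohort is \emph{$\varepsilon$-balanced} if
\[
\Big|\frac1m\sum_{v\in\Pi}x_{v,i}-\bar x_i\Big|\le\varepsilon_i,\qquad i=1,\dots,d .
\]
Translating $\nu$ changes nothing, so we take its mean to be zero. Let $\cS$ be the convex hull of its support, and let
\[
\cZ=\{(x_1,\dots,x_m)\in(\R^d)^m:\ x_1+\dots+x_m=0\}.
\]
The law $\nu$ is \emph{$m$-mixable} if some probability measure $\pi$ on $\cZ$ has all $m$ marginals equal to $\nu$. It is \emph{strictly $m$-mixable} if one can take $\pi\ge\delta\pi_0$ for some $\delta>0$, where $\pi_0$ is the uniform distribution on $\cZ\cap\cS_0^m$ for a convex body $\cS_0\subseteq\cS$ with
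\begin{equation}\label{eq:reflect}
-\cS/(m-1)\subset\intr\cS_0 .
\end{equation}
Condition \eqref{eq:reflect} says that even an extreme profile can be offset by $m-1$ profiles from the interior of $\cS_0$.

Throughout, $m$, $d$ and $\nu$ are fixed, and implicit constants may depend on them. We let $V\to\infty$ through multiples of $m$, and ``w.h.p.'' means with probability $1-o(1)$. The 1-Wasserstein distance is denoted by $W_1$.

\section{Divergence Analysis}\label{sec:analysis}
\begin{assu}\label{assu1}
We have $m\ge3$, and $\nu$ has bounded support and a density $f$ such that:
\begin{enumerate}
\item $\int|f(x+u)-f(x)|\,dx=O(\|u\|^\gamma)$ for some $\gamma\in(0,1]$;
\item $f\in L^q$ for some $q>(m-1)/(m-2)$;
\item $\nu$ is strictly $m$-mixable.
\end{enumerate}
\end{assu}

The second condition prevents large clusters of nearly identical devices. The following proposition shows that the assumption holds widely.

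\begin{prop}\label{prop1}
\leavevmode
\begin{enumerate}
\item If $\cS$ is bounded and $f$ is bounded away from zero on compact subsets of $\intr\cS$, then $\nu$ is strictly $m$-mixable for all sufficiently large $m$.
\item Let $\bp$ be a positive probability vector. The law $\mathrm{Dir}(\alpha\bp)$ satisfies 1) and 2) of Assumption \ref{assu1} if $(m-1)\alpha\min_c p_c>1$. It satisfies 3) if every $mp_c$ is an integer that is at least $2$.
\item The uniform law on an interval satisfies Assumption \ref{assu1} for every $m\ge3$.
\item For fixed $m$, Assumption \ref{assu1} is preserved under products.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

\begin{theorem}\label{thm1}
Under Assumption \ref{assu1} there is a constant $A$ with the following property. If the tolerances satisfy
\[
\prod_{i=1}^d\varepsilon_i\ \ge\ \frac{(\ln V)^A}{V^{m-1}},
\]
then w.h.p.\ the $V$ devices can be partitioned into $\varepsilon$-balanced cohorts.
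\end{theorem}

\begin{theorem}\label{thm2}
(Converse). Let $\nu$ have a density and bounded support.
\begin{enumerate}
\item If $V^{m-1}\prod_i\varepsilon_i\to0$, then w.h.p.\ only $o(V)$ devices belong to any $\varepsilon$-balanced cohort. Hence every fair schedule selects an $\varepsilon$-balanced cohort with probability $o(1)$.
\item If $\nu$ is not $m$-mixable, then w.h.p.\ every fair schedule has $\E_\Pi\|\frac1m\sum_{v\in\Pi}x_v-\bar x\|=\Omega(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

The rest of this section proves Theorem \ref{thm1}. We set aside a small set of devices that can absorb any small remainder, cover almost all other devices, and then absorb what is left.

\subsection{Rounding to a Lattice}
We use the parameters
\[
\ell=\lceil\ln V\rceil,\quad A_1=2m(d+3),\quad n=\lfloor V/\ell^{A_1}\rfloor,\quad \zeta=\ell^{-A_1-1},\quad h=\zeta^{2/\gamma},\quad K=V^{m-1}/\ell^{A_0}.
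\]
The constant $A_0>(m-1)A_1$ is fixed in Appendix \ref{app:cover}. In particular $K\le n^{m-1}$ for large $V$. When $A$ is large enough, we may shrink the tolerances so that $\varepsilon_i\le h$ for all $i$ and $\prod_i\varepsilon_i=1/K$.

Let $\cL=\prod_i\varepsilon_i\mathbb Z$, and let $[x]$ be the point of $\cL$ nearest to $x$. For a center $z$ with $\|z\|_\infty\le3h$, the \emph{value} of device $v$ is $[x_v-z]$. We look for cohorts whose values sum to exactly zero.

Let $\rho$ be the marginal of $\pi_0$. On $\cS_0$ its density is proportional to the $(m-1)$-fold convolution of $\mathbf 1_{\cS_0}$, evaluated at $-x$. This function is Lipschitz, and it is positive on $\cS_0$ by \eqref{eq:reflect}. So the density of $\rho$ is bounded above and away from zero on $\cS_0$. Taking $\delta\le1/2$, we can write
\begin{equation}\label{eq:mixture}
\nu=\delta\rho+(1-\delta)\nu',
\end{equation}
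where both $\rho$ and $\nu'$ are $m$-mixable and satisfy 1) of Assumption \ref{assu1}.

Fix a compact convex neighborhood $\cS^+$ of $\cS$ with $-\cS^+/(m-1)\subset\intr\cS_0$. All values lie in $\cS^+$ for large $V$. Define
\[
\cX=\{a\in\cL:\ a+[-4h,4h]^d\subseteq\cS_0\},\qquad \cE=\cZ\cap\cX^m .
\]
Then $|\cX|=\Theta(K)$ and $|\cE|=\Theta(K^{m-1})$.

\subsection{Spread Trades}
A random sequence $(Z_1,\dots,Z_T)$ in a finite set $\mathcal U$ is \emph{$\kappa$-spread}, where $\kappa\ge1$, if
\[
\PP(Z_i=a_i\text{ for all }i\in J)\le(\kappa/|\mathcal U|)^{|J|}
\]
for every index set $J$ and all $a_i\in\mathcal U$. We need the spread lemma of \cite{fknp,pp} in a form with an exponential tail.

\begin{lemma}\label{lem:spread}
Let $(Z_1,\dots,Z_T)$ be $\kappa$-spread, and let $R\ge1$ and $1\le r\le T$ be integers. Draw at least $128\kappa RT(\log_2T+2)$ independent uniform samples from $\mathcal U$. With probability at least $1-2^{1-Rr}$, there is a possible outcome of the sequence such that all but fewer than $r$ of its terms occur as distinct samples.
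\end{lemma}
\begin{proof}
See Appendix \ref{app:spread}.
\end{proof}

A \emph{remainder} is a nonempty multiset in $\cL\cap\cS^+$ that has sum zero, has size divisible by $m$ and at most $c_1n$, and contains no value more than $\ell$ times. Here $c_1>0$ is a small constant. A \emph{trade} for a remainder $\cY$ is a sequence of tuples from $\cE$ whose entries, together with $\cY$, can be regrouped into zero-sum $m$-tuples. The next lemma is the main step.

\begin{lemma}\label{lem:trade}
Every remainder $\cY$ has a $\kappa$-spread random trade of length $n-|\cY|/m$, where $\kappa=O(\ell^{2(m-1)(d+1)})$ uniformly in $\cY$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:trade}.
\end{proof}

\begin{remark}
Adding devices can destroy a partition, so threshold theorems for monotone properties do not apply to the population directly. Adding a whole zero-sum tuple cannot destroy one. Trades let us apply Lemma \ref{lem:spread} on the ground set $\cE$, where the required monotonicity holds.
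\end{remark}

\subsection{Absorbers}
A \emph{pool} is a finite list of tuples from $\cE$. It is \emph{halving} if, for every remainder $\cY$, the multiset formed by $\cY$ and the entries of the pool contains disjoint zero-sum $m$-tuples that leave fewer than $|\cY|/2$ elements uncovered. An \emph{absorber} is a set of devices whose values can be arranged into $2\ell$ halving pools and have empirical distribution within $O(h)$ of $\rho$ in $W_1$.

\begin{lemma}\label{lem:absorber}
There is an integer $n_*=o(V)$ such that, for each fixed center $z$, a sample of $\Theta(V)$ independent devices with law $\rho$ contains an absorber of $mn_*$ devices with probability $1-V^{-\omega(1)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:absorber}.
\end{proof}

\subsection{Covering Almost All Devices}
The devices that were examined but not used for the absorber are no longer independent. We therefore allow one member of each cohort to have a prescribed value.

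\begin{lemma}\label{lem:cover}
Let $\lambda\in\{\rho,\nu'\}$, let $N=\Theta(V)$, and fix $z$. Let $y_1,\dots,y_N\in\cL\cap\cS^+$ be fixed values, none repeated more than $\ell$ times, whose empirical distribution is within $O(h)$ of $\lambda$ in $W_1$. Add the values of $(m-1)N$ independent devices with law $\lambda$. With probability $1-V^{-\omega(1)}$, disjoint zero-sum $m$-tuples cover all but $O(\zeta V)$ of the $mN$ values.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

\subsection{The Balanced Partition}
\begin{proof}[Proof of Theorem \ref{thm1}]
Using \eqref{eq:mixture}, mark each device independently as \emph{core}, with law $\rho$, or \emph{outer}, with law $\nu'$. W.h.p.\ their numbers $V_1$ and $V_2$ are both $\Theta(V)$. Put $N_1=\lfloor V_1/m\rfloor-n_*$ and $N_2=\lfloor V_2/m\rfloor$. Let $H_1$ be the first $N_1+mn_*$ core devices, and let $H_2$ be the first $N_2$ outer devices. Empirical distributions converge in $W_1$ at a polynomial rate. So w.h.p.\ those of $H_1$ and $H_2$ are within $h$ of $\rho$ and $\nu'$, and $\|\bar x\|_\infty\le h$. These events do not involve $z$.

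\emph{A fixed center.} By H\"older's inequality and 2) of Assumption \ref{assu1}, each value has probability $O(K^{-(1-1/q)})=V^{-1-\Omega(1)}$. Hence, except with probability $V^{-\omega(1)}$, no value occurs more than $\ell$ times. Lemma \ref{lem:absorber} gives an absorber in $H_1$. Since $n_*=o(V)$, the other $N_1$ values of $H_1$ are still within $O(h)$ of $\rho$. Condition on $H_1$ and $H_2$. Apply Lemma \ref{lem:cover} to these $N_1$ values and the core devices outside $H_1$. Apply it again to $H_2$ and the other outer devices. Apart from the absorber, only $O(\zeta V)=o(n)$ devices are left uncovered.

The failure probabilities that involve $z$ are $V^{-\omega(1)}$, uniformly in $z$. So w.h.p.\ this construction succeeds simultaneously for all centers in a grid of spacing $V^{-A_2}$, for any constant $A_2$.

\emph{Choice of the center.} The $i$-th coordinate of $\sum_v[x_v-z]$ is a nonincreasing step function of $z_i$ with values in $\varepsilon_i\mathbb Z$. It is positive at $\bar x_i-\varepsilon_i$ and negative at $\bar x_i+\varepsilon_i$. Each device contributes jumps of size $\varepsilon_i$, spaced $\varepsilon_i$ apart. By H\"older's inequality, two given devices have jumps within $V^{-A_2}$ of each other with probability $O((V^{-A_2}/\varepsilon_i)^{1-1/q})$. As $\varepsilon_i\ge1/K$, this is $O(V^{-3})$ for large $A_2$. So w.h.p.\ there is at most one jump between consecutive grid points, and some center $z$ in the grid has $\sum_v[x_v-z]=0$.

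\emph{Absorption.} For this $z$, the uncovered values outside the absorber form a remainder, unless there are none. Combining it with the first pool leaves a remainder of less than half the size, or nothing. The multiplicity bound is inherited from the whole population. Continue with the other pools in turn. Since $2\ell>\log_2V$, nothing is left at the end, and unused pools already consist of zero-sum tuples.

Every cohort now has value sum zero, so its mean is within $\varepsilon_i/2$ of $z_i$ in each coordinate $i$. The same then holds for $\bar x$, and all cohorts are $\varepsilon$-balanced.
\end{proof}

\section{Scheduling for the Classification Problem}\label{sec:sched}
We write $X=\widetilde\Theta(V^{-s})$ if, for some constant $A$, w.h.p.\ $V^{-s}/\ln V\le X\le V^{-s}(\ln V)^A$.

\subsection{Label Skew and Bandwidth}
Let $B_v$ be the bandwidth that device $v$ needs to meet the upload deadline. As in \cite{fedcgd}, a cohort is feasible if $\sum_{v\in\Pi}B_v\le B$.

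\begin{coro}\label{cor1}
Let the $\bp_v$ be i.i.d.\ $\mathrm{Dir}(\alpha\bp)$, and let $(m-1)\alpha\min_cp_c>1$. Suppose that every $mp_c$ is an integer that is at least $2$, or that $m$ is sufficiently large in terms of $\alpha$ and $\bp$. Then
\[
\min_{\text{partitions}}\ \max_{\Pi}\ \|\bp_\Pi-\bar\bp\|_1=\widetilde\Theta\big(V^{-(m-1)/(C-1)}\big).
\]
Suppose also that the $B_v$ are i.i.d., independent of the histograms, with a law satisfying Assumption \ref{assu1} for the same $m$. For any fixed $B>m\E B_v$, the same formula holds when all cohorts must be feasible.
\end{coro}
\begin{proof}
Use Proposition \ref{prop1} and Theorems \ref{thm1} and \ref{thm2} with $d=C-1$ and equal tolerances. For the second claim, append $B_v$ to the profile with tolerance $1/\ln V$. The demand of every cohort is then $m\E B_v+o(1)$ w.h.p.
\end{proof}

For ten equally likely classes, $\alpha=1$ and $m=20$, the optimal imbalance is $\widetilde\Theta(V^{-19/9})$. The expected imbalance of a uniformly random cohort does not tend to zero. The bandwidth condition is nearly necessary, since for $B<m\E B_v$ w.h.p.\ no partition is feasible.

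\subsection{Effect on Convergence}
Consider one local iteration per round. Let the sample gradients be independent and unbiased with variance at most $\sigma^2$, and let the batch size be $b$.

\begin{coro}\label{cor2}
In the setting of Corollary \ref{cor1} and \eqref{eq:cgd}, let $F$ be $\beta$-smooth and $\mu$-strongly convex, and use learning rate $1/\beta$. W.h.p.\ there is a partition whose cohorts, served in turn, give for all $J$
\[
\E F(\bw^{(J)})-F^*\le\Big(1-\frac\mu\beta\Big)^J\big(F(\bw^{(0)})-F^*\big)+\frac1{2\mu}\Big(\frac{\sigma^2}{mb}+\frac{G^2(\ln V)^{O(1)}}{V^{2(m-1)/(C-1)}}\Big).
\]
For this algorithm, no fair schedule improves the exponent of $V$ for all such losses.
\end{coro}
\begin{proof}
A step with gradient error $e$ changes $F$ by at most $(\|e\|^2-\|\nabla F\|^2)/(2\beta)$. We have $\E\|e\|^2\le\E\Delta(\Pi)^2+\sigma^2/(mb)$ and $\|\nabla F\|^2\ge2\mu(F-F^*)$. Apply \eqref{eq:cgd} and iterate. For the converse, take $\sigma=0$ and $F_c(\bw)=\frac12\|\bw-\boldsymbol e_c\|^2$. Each iterate is then the histogram $\bp_\Pi$ of the latest cohort, with excess loss $\frac12\|\bp_\Pi-\bar\bp\|^2$, and Theorem \ref{thm2} applies.
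\end{proof}

\begin{remark}
In \cite{fedcgd}, devices are dropped from a cohort to reduce the CGD, at the price of a larger sampling variance. Under the assumptions of Corollary \ref{cor1}, this trade-off disappears as the population grows. At a fixed cohort size and with equal participation, the device-level term vanishes and only the sampling term remains.
\end{remark}

\subsection{Number Partitioning and Computation}
Proposition \ref{prop1} and the two theorems with $d=1$ give the following. Its case $m=3$ is the random version of 3-Partition.

\begin{coro}
Fix $m\ge3$, and partition $V$ independent uniform numbers in $[0,1]$ into groups of size $m$. The minimum, over all partitions, of the difference between the largest and smallest group sums is $\widetilde\Theta(V^{-(m-1)})$.
\end{coro}

\begin{remark}
Theorem \ref{thm1} does not find the partition efficiently. It does show that the linear program for a fair distribution on $\varepsilon$-balanced cohorts is feasible. This program has at most $\binom Vm$ variables and $V$ equality constraints. So for fixed $m$, a fair schedule with the optimal exponent, supported on at most $V$ cohorts, can be computed in polynomial time.
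\end{remark}

\section{Conclusion}\label{sec:concl}
For regular, strictly mixable populations and fixed $m\ge3$, all $V$ devices can be divided into cohorts with imbalance $V^{-(m-1)/d}$ up to logarithmic factors. This is the precision at which a typical device first has any balanced cohort, so fitting all the cohorts together costs only logarithms. The results are asymptotic in $V$, and the logarithmic exponent obtained here is large. We have not determined the best logarithmic factor, the rate for populations that are mixable but not strictly so, or whether such a partition can be found in polynomial time.

\appendices

\section{Proof of Proposition \ref{prop1}}\label{app:prop}
In each case, $\rho$ denotes the marginal of $\pi_0$ for the chosen $\cS_0$, and $\nu'$ is defined by \eqref{eq:mixture}.

\emph{1)} Let $\cS_0\subset\intr\cS$ be a closed ball centered at $0$, and let $u$ be the uniform law on it. Condition \eqref{eq:reflect} holds for large $m$. There is $c>0$, independent of $m$, such that $\nu'\ge cu$ when $\delta$ is small enough. It suffices to show that $\nu'$ is $m$-mixable.

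The $m$-mixable laws on $\cS$ form a weakly compact convex set. It contains the empirical law of each tuple in $\cZ\cap\cS^m$. If $\nu'$ lies outside this set, separation gives a continuous $\varphi$ with $\int\varphi\,d\nu'<0$ and $\sum_i\varphi(x_i)\ge0$ on $\cZ\cap\cS^m$. Subtracting a linear function preserves both properties. We subtract the one given by a subgradient at $0$ of the convex envelope of $\varphi$. Then $\min\varphi=-a<0$ is attained at $d+1$ points, not necessarily distinct, whose convex hull contains $0$.

For any $k<m$, rounding the convex weights gives a list of $m-k$ of these points whose sum $s$ has norm at most $(d+1)\operatorname{diam}\cS$. Fix an even $k$, independent of $m$, so that $s/k\in\cS_0/2$. Complete the list with $k/2$ copies of each of $-s/k\pm U$, where $U$ is uniform on $\cS_0/2$. Each added point has law at most $2^du\le2^d\nu'/c$. Taking expectations gives
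\[
0\le-am+\frac{k2^d}{c}\int(\varphi+a)\,d\nu'\le a\Big(\frac{k2^d}c-m\Big),
\]
which is false for large $m$.

\emph{2)} The density is proportional to $\prod_cx_c^{\alpha p_c-1}$. It lies in $L^q$ when $q(1-\alpha\min_cp_c)<1$, which gives the second condition. The mass within distance $t$ of the boundary is $t^{\Omega(1)}$, and elsewhere the gradient of the density is at most $t^{-O(1)}$. Taking $t$ to be a small power of the length of the shift gives the first condition.

Now let every $mp_c$ be an integer that is at least $2$. In the original coordinates, the map in \eqref{eq:reflect} sends the vertex $\boldsymbol e_c$ to $(m\bp-\boldsymbol e_c)/(m-1)$, which has positive entries. So we may take $\cS_0$ to be the set of histograms with all entries at least a small $t>0$.

Let $\tilde\nu=\mathrm{Dir}(\alpha/m,\dots,\alpha/m)$ on $m$ classes. Merging $mp_c$ of these classes into class $c$, for each $c$, gives $\mathrm{Dir}(\alpha\bp)$. Let $\tilde\pi$ be uniform on the $m\times m$ doubly stochastic matrices with entries at least $t/(2m)$. Its rows have a common exchangeable law $\tilde\rho$, and $\tilde\delta\tilde\rho\le\tilde\nu$ for small $\tilde\delta>0$. With probability $\tilde\delta$, draw a matrix from $\tilde\pi$. Otherwise, take as rows the $m$ cyclic shifts of a vector drawn from $(\tilde\nu-\tilde\delta\tilde\rho)/(1-\tilde\delta)$. Each row has law $\tilde\nu$ and each column sums to one, so merging gives a coupling with constant sum.

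The image of $\tilde\pi$ has a log-concave density, which is continuous and positive in the interior of its support. Splitting each class evenly shows that every tuple in $\cS_0^m$ with sum $m\bp$ lies in this interior. Strict mixability follows by compactness.

\emph{3)} Take the interval $[-1,1]$ and $\cS_0=[-2/3,2/3]$. For $m=3$ we use the classical disc coupling \cite{gw}. Project a uniform point of the unit sphere in $\R^3$ onto three coplanar unit vectors at angles of $120^\circ$. The projections are uniform on $[-1,1]$ and sum to zero. Their joint density is bounded away from zero on $\cZ\cap\{\sum_ix_i^2<3/2\}$, which contains $\cZ\cap\cS_0^3$.

For even $m$, the symmetric law $\nu'$ is mixed by pairs $\pm x$. For odd $m\ge5$, use one disc triple and $(m-3)/2$ pairs $\pm x$, in random order. Here $x$ has the symmetric law $(m\nu'-3\nu)/(m-3)$, which is nonnegative for small $\delta$. This again mixes $\nu'$.

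\emph{4)} Take products of the couplings and of the bodies $\cS_0$, and use the smaller of the exponents $\gamma$ and of the exponents $q$.\hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{app:converse}
Fix all profiles except $x_1$. For a cohort containing device $1$, the difference between its mean and $\bar x$ is $(1/m-1/V)x_1$ plus a constant. So the cohort is balanced only if $x_1$ lies in a box of volume $O(\prod_i\varepsilon_i)$. The union of these at most $V^{m-1}$ boxes has volume $o(1)$. By absolute continuity it has $\nu$-measure $o(1)$, uniformly in the other profiles. Markov's inequality shows that w.h.p.\ only $o(V)$ devices lie in balanced cohorts. A fair schedule includes each of them with probability $m/V$, which proves 1).

For 2), minimize $\E\|\frac1m\sum_iX_i\|$ over all couplings of $m$ copies of $\nu$. The minimum is attained by compactness, so it is positive. Ordering the cohort of a fair schedule at random gives a coupling of $m$ copies of the empirical distribution. Almost surely, all weak limit points of such couplings are couplings of $\nu$. This gives the claim.\hfill$\square$

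\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
We follow the argument of Park and Pham \cite{pp}. Identify an outcome with the set $S=\{(i,Z_i)\}\subset\{1,\dots,T\}\times\mathcal U$. Put $q=\kappa/|\mathcal U|$, and give a set $U$ the cost $q^{|U|}$. Since $\PP(U\subseteq S)\le q^{|U|}$, any family containing a subset of every possible outcome has total cost at least one.

One round starts from a family $\mathcal H$ of sets of size at most $s$. Draw a Poisson number of copies of each element, with mean $64q$, and let $W$ be the set of elements drawn. Replace $\mathcal H$ by the inclusion-minimal members of $\{S\setminus W:S\in\mathcal H\}$, and discard those of size greater than $s/2$.

Let $U$ be a discarded set, and put $W'=W\cup U$. Then $W'$ contains a member of $\mathcal H$. Fix one such member $S_{W'}$, depending only on $W'$. Since $S_{W'}\setminus W\subseteq U$, minimality gives $U\subseteq S_{W'}$. So each $W'$ arises from at most $2^s$ pairs $(W,U)$. Moreover,
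\[
\PP(W)\,q^{|U|}=\PP(W')\Big(\frac q{e^{64q}-1}\Big)^{|U|}\le\PP(W')\,64^{-s/2}.
\]
Thus the expected total cost of the discarded sets is at most $4^{-s}$.

Start from all possible outcomes, and run independent rounds with $s=r2^i$ for $i=\lceil\log_2T\rceil,\dots,0$. If the final family is nonempty, some outcome has at most $r/2$ elements that were never drawn. If it is empty, every outcome contains a discarded set, so the total discarded cost is at least one. This has probability at most $\sum_i4^{-r2^i}\le2^{-r}$.

Repeat the procedure $R$ times independently. The total number of draws is Poisson with mean at most $M=64\kappa RT(\log_2T+2)$. The draws can be generated from the given samples by attaching an independent uniform index to each. More than $2M$ samples are needed with probability at most $e^{-M/3}\le2^{-Rr}$.\hfill$\square$

\section{Proof of Lemma \ref{lem:trade}}\label{app:trade}
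We first prove a counting lemma that is used twice. Given a family $\cA$ of $(m-1)$-sets of items, call any nonempty subset of a member of $\cA$ a \emph{petal}.

\begin{lemma}\label{lem:sums}
Let $M\le V$ items carry random values, and let $V^{m-2}\le K_*\le V^{m-1}$. Suppose that certain families of disjoint petals, fixed in advance and closed under taking subfamilies, are called separated. Assume that:
\begin{enumerate}
\item the sums of $j$ separated petals are all equal with probability at most $K_*^{1-j}$;
\item in every outcome, any $k>2\ell$ disjoint petals with equal sums include a separated family of size $\Omega(k-2\ell)$.
\end{enumerate}
Then w.h.p.\ no sum is shared by more than $O(\ell^{m-1}(1+M^{m-1}/K_*))$ members of $\cA$.
\end{lemma}
\begin{proof}
The expected number of separated families of $j$ petals of size $u$ with equal sums is at most $K_*(eM^u/(jK_*))^j$. This is $o(1)$ for $j=\lceil e^2M^u/K_*\rceil+m\ell$. So w.h.p., for every $u$, any family of disjoint petals of size $u$ with equal sums has size $O(M^u/K_*+\ell)$. For $u\le m-2$ this is $O(\ell)$.

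Consider the members of $\cA$ with a given sum. A maximal disjoint subfamily covers $O(M^{m-1}/K_*+\ell)$ items, and these items meet every such member. The Erd\H os--Rado lemma \cite{er} says that more than $s!\,k^s$ sets of size $s$ contain a sunflower with $k+1$ petals. Apply it with $s=m-2$ to the members through one item, after deleting that item. The petals of a sunflower are disjoint, have the same size and have equal sums. Hence each item lies in $O(\ell^{m-2})$ members with the given sum.
\end{proof}

Now fix a remainder $\cY$ of size $k$. Take $n$ \emph{rows} of $m$ \emph{items} each. The items of $k/m$ \emph{frozen} rows carry the values in $\cY$. The other $T=n-k/m$ rows, and their items, are \emph{free}. We will partition all items into $n$ \emph{columns} of size $m$. We then give values in $\cX$ to the free items so that all columns and all free rows sum to zero. The free rows form the trade.

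\emph{Step 1: Choosing the columns.} A partition into columns defines an $m$-regular bipartite multigraph $\Gamma$. Its vertices are the rows and columns, and its edges are the items. A uniform partition gives the configuration model. There is $c_0>0$, depending only on $m$, such that for every fixed $L$ the following holds with probability bounded away from zero:
\begin{equation}\label{eq:good}
\Gamma\text{ has girth greater than }L+2,\quad\text{and}\quad|\partial U|\ge c_0|U|\ \text{ whenever }|U|\le n .
\end{equation}
Here $\partial U$ is the edge boundary of a vertex set $U$. Indeed, the girth condition has a positive limiting probability \cite{wormald,mww}. The expansion holds w.h.p.\ for a random simple regular bipartite graph, because its second eigenvalue is at most $2\sqrt{m-1}+o(1)$ \cite{bdh}. We take $L>2m/c_0$ even, and large enough for Step 2.

Draw a graph conditioned on \eqref{eq:good}. Choose greedily $\Omega(n)$ of its rows at pairwise distance greater than $L+2$. Identify our rows with its rows by a uniform bijection that sends the frozen rows into this set. This is possible if $c_1$ is small.

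Given the drawn graph, any $u$ of our rows have prescribed images with probability at most $(O(1)/n)^u$. In a uniform partition, $w$ given disjoint $m$-sets are all columns with probability
\begin{equation}\label{eq:partition}
\prod_{i<w}\binom{m(n-i)-1}{m-1}^{-1}\le\prod_{i<w}(n-i)^{-(m-1)}\le(e/n)^{(m-1)w}.
\end{equation}
Summing over the images of the at most $mw$ rows involved, we obtain for our graph $\Gamma$
\begin{equation}\label{eq:local}
\PP(w\text{ given disjoint $m$-sets are all columns})\le O(1)^w\,n^{-(m-1)w}.
\end{equation}

Call a set of items \emph{sparse} if it is the set of all frozen items, or if its items are at pairwise distance greater than $L$. Let $U$ be a connected vertex set that contains no frozen row and has $|U|\le n$. We claim:
\begin{itemize}
\item[(a)] $|\partial U|\ge m$, with equality only if $|U|=1$;
\item[(b)] a sparse set contains at most $\max\{1,2|U|/L\}\le|\partial U|/m$ edges of $\partial U$.
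\end{itemize}
If $|U|\le L$, then $U$ induces a tree and $|\partial U|=(m-2)|U|+2$. Otherwise $|\partial U|\ge c_0L>2m$. This proves (a). Two boundary edges from the same sparse set have endpoints at distance greater than $L$ inside $U$. For two items of one frozen row, this follows from the girth. If there are at least two such endpoints, the balls of radius $L/2$ around them inside $U$ are disjoint and have at least $L/2$ vertices each. This proves (b).

Let $\Gamma'$ be $\Gamma$ with the frozen rows deleted. Applying (b) to the components of a set, we see that every set $U$ of at most $n$ vertices has at least $c_0|U|/2$ boundary edges in $\Gamma'$. In particular, $\Gamma'$ is connected.

\emph{Step 2: One solution.} Choose $\varrho>0$ with $-\cS^+/(m-1)+[-3\varrho,3\varrho]^d\subseteq\cS_0$. Consider a frozen item with value $y$. In the tree growing from its column away from its row, give each item at depth $i=1,\dots,L_0$ the value $y(-1/(m-1))^i$. These trees are disjoint when $L\ge2L_0$. Give all other free items the value $0$. All these values lie in $-\cS^+/(m-1)$.

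The sum at each vertex of $\Gamma'$, counting frozen items, is now zero except at the leaves of these trees. There it is $O((m-1)^{-L_0})$. Since $\cY$ sums to zero, the total error on the columns equals the total error on the free rows. Orient all edges from rows to columns. By max-flow min-cut and the expansion of $\Gamma'$, in each coordinate a flow cancels these errors and changes each item by $O((m-1)^{-L_0}/c_0)$. Choose the constant $L_0$ so that this is at most $\varrho$. The frozen values lie in $\cL$, so by integrality of flows we can round the solution to $\cL$. This changes each coordinate by at most $h$.

\emph{Step 3: Randomizing the solution.} The decongestion lemma of \cite{fh} states that a bounded-degree graph on $N$ vertices has a cycle basis in which each edge lies in $O(\ln^2N)$ cycles. Take such a basis of $\Gamma'$. For each basis cycle, draw an independent uniform element of $\cL\cap[-\theta,\theta]^d$ and add it with alternating signs around the cycle. Take $\theta$ to be a small constant times $\ell^{-2}$, so that no coordinate changes by more than $\varrho$. All sums are preserved, and all free values lie in $\cX$. We have obtained a random trade $Z$.

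Each random element has $K_*=\Theta(K/\ell^{2d})$ possible values, and $V^{m-2}\le K_*\le n^{m-1}$. The alternating cycle vectors span the space of all edge weightings of $\Gamma'$ with zero vertex sums, which we call the cycle space. We will use the following fact. Given $\Gamma$, linear forms in the free values that have rank $s$ on the cycle space take prescribed values with probability at most $K_*^{-s}$. Indeed, $s$ of the random elements are then determined by the others.

\emph{Step 4: Few equal sums.} Let $\cA$ consist of the $(m-1)$-sets with at most one frozen item. We apply Lemma \ref{lem:sums} for fixed $\Gamma$.

Call a petal \emph{rigid} if it is a single frozen item, or if it consists of the $m-1$ free items of a column with a frozen item. By the multiplicity bound on $\cY$, at most $2\ell$ rigid petals have any given sum. Call a family separated if its petals are nonrigid and at pairwise distance greater than $L$. Since degrees are bounded, condition 2) holds.

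We claim that $\Gamma'$ stays connected when the free items of a separated family are deleted. Otherwise, let $U$ be a smallest component. Its boundary in $\Gamma$ is covered by $m$ sparse sets: the frozen items and, for each $i\le m-1$, the $i$-th free items of the petals. By (b), $|\partial U|\le\max\{m,2m|U|/L\}$. Since $2m/L<c_0$, it follows that $|\partial U|\le m$. By (a), $U$ is a single vertex, with one frozen item and $m-1$ deleted free items. These free items are adjacent, so they form one petal. That petal is rigid, a contradiction.

Thus each deleted item lies on a cycle that avoids all the other deleted items. Every nonrigid petal has a free item, so the sums of separated petals are linearly independent on the cycle space. This gives condition 1). Hence, w.h.p.\ and uniformly in $\Gamma$ and $\cY$, no sum is shared by more than
\[
Q=O(\ell^{m-1}n^{m-1}/K_*)
\]
members of $\cA$. Call an outcome of $Z$ \emph{typical} if it has this property. Typicality depends only on the values and not on $\Gamma$.

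\emph{Step 5: Spread.} Let $J$ be a set of $j\ge1$ free rows. Let $a$ be an assignment of values to them that extends to a typical outcome. We bound $\PP(Z_J=a)$.

Suppose that $\Gamma'-J$ has $t+1$ components. Deleting $J$ removes $mj$ edges and $j$ vertices, so it reduces the dimension of the cycle space by $(m-1)j-t$. This is the rank of the items of $J$. Therefore
\begin{equation}\label{eq:rank}
\PP(Z_J=a\mid\Gamma)\le K_*^{\,t-(m-1)j}.
\end{equation}
The boundary of each component consists of items of $J$ and frozen items, all attached to columns of the component. Subtracting its row sums from its column sums shows that the boundary values sum to zero. If $a$ violates one of these conditions, the probability in \eqref{eq:rank} is zero. We now show that these conditions pay for the factor $K_*^t$.

Discard a largest component, and call the other $t$ components \emph{small}. Each has at most $n$ vertices. By (a) and (b), each has at least $m$ boundary items, of which at least $m-1$, and at least half, belong to $J$. Hence $t\le2j$. By expansion, the small components contain $w\le2mj/c_0$ columns in total. In each small component, pick a boundary item of $J$ as its \emph{root}. Pick $m-1$ other boundary items forming a member of $\cA$, and call them \emph{selected}.

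For given $t$ and $w$, we count the sets of $w$ columns that can arise from a graph consistent with $a$. There are at most $2^{mj}$ choices of the roots. Explore each component from its root as follows. An item is pending if it is the root or lies in a discovered row of the component, and its column has not yet been listed. Take the first pending item and list the other $m-1$ items of its column. Mark each as internal, selected, or other boundary, and record its identity unless it is selected. Internal items reveal rows of the component. The exploration ends when nothing is pending, and it never needs the identities of the selected items.

In total there are at most $3^{mw}(mn)^{(m-1)(w-t)}$ such records. Given the record, the boundary condition determines the sum of the selected items of each component. By typicality they can be filled in in at most $(m-1)!\,Q$ ways. Combining this count with \eqref{eq:local} and \eqref{eq:rank} gives
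\begin{align*}
\PP(Z_J=a)&\le K_*^{-(m-1)j}\sum_{t\le2j}\ \sum_{w\le2mj/c_0}O(1)^j\,K_*^t\,Q^t\,n^{(m-1)(w-t)}\,n^{-(m-1)w}\\
&\le\big(O(\ell^{2(m-1)})/K_*^{m-1}\big)^j,
\end{align*}
because $K_*Q/n^{m-1}=O(\ell^{m-1})$. Conditioning on typicality at most doubles this bound. Since $|\cE|=O(\ell^{2d(m-1)}K_*^{m-1})$, the conditioned trade is $O(\ell^{2(m-1)(d+1)})$-spread.\hfill$\square$

\section{Proof of Lemma \ref{lem:absorber}}\label{app:absorber}
\emph{Step 1: A random pool is halving.} Let $K_1=|\cL\cap\cS^+|=\Theta(K)$ and $R=\lceil4m^2\log_2K_1\rceil$. With $\kappa$ from Lemma \ref{lem:trade}, take a pool of
\[
n_0=\lceil128\kappa Rn(\log_2n+2)\rceil
\]
independent uniform tuples from $\cE$. Fix a remainder $\cY$ of size $k$, and put $r=\lceil k/(2m^2)\rceil$. By Lemmas \ref{lem:spread} and \ref{lem:trade}, except with probability $2K_1^{-2k}$, the pool contains all but at most $r-1$ tuples of some trade for $\cY$.

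Regroup that trade together with $\cY$, and drop each new tuple that uses an entry of a missing tuple. Keep the other tuples of the pool as they are. At most $m^2(r-1)<k/2$ elements are left uncovered. There are at most $K_1^k$ remainders of size $k$. So the pool is halving with probability $1-O(1/K)$.

\emph{Step 2: A spread absorber.} Take $2\ell$ independent pools. Together they have
\[
n_*=2\ell n_0=O\big(n\,\ell^{2(m-1)(d+1)+3}\big)=o(V)
\]
tuples. W.h.p.\ they have the following three properties.

First, all pools are halving. Second, the empirical distribution of their entries is within $O(h)$ of $\rho$ in $W_1$. Indeed, the uniform law on $\cE$ differs from $\pi_0$ by a discretization of mesh $O(h)$ and a boundary layer of width $O(h)$, and the sampling error is polynomially small. Third, no sum is shared by more than
\[
Q_*=O(\ell^{m-1}n_*^{m-1}/K)
\]
sets of $m-1$ entries. To see this, note that any $u\le m-1$ entries of a uniform tuple from $\cE$ take given values with probability at most $|\cX|^{m-1-u}/|\cE|=O(K^{-u})$. So the sum of any petal has point probabilities $O(1/K)$. Now apply Lemma \ref{lem:sums} with $K_*=\Theta(K)$, calling petals separated if they meet disjoint sets of tuples.

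Shuffle the $mn_*$ entries uniformly. Take a set $J$ of $j$ positions, and values on $J$ that extend to an outcome with the third property. Each position of $J$ then lies in at most $Q_*$ zero-sum $m$-subsets of $J$. Given the shuffle, if exactly $w$ of the original tuples lie inside $J$, the values have probability at most $O(1)^jK^{w-j}$. The probability is zero unless these $w$ subsets have sum zero. By \eqref{eq:partition}, the total probability is at most
\[
O(1)^jK^{-j}\sum_w\binom jwQ_*^w\,K^w\,(e/n_*)^{(m-1)w}\le\big(O(\ell^{m-1})/K\big)^j .
\]
So, conditioned on the three properties, the shuffled sequence is $O(\ell^{m-1})$-spread in $\cX$. Each of its outcomes is the list of values of an absorber.

\emph{Step 3: Finding it among the devices.} A device with law $\rho$ has each value in $\cX$ with probability $\Omega(1/K)$. Its value is therefore, with constant probability, a uniform sample from $\cX$. Except with probability $e^{-\Omega(V)}$, the devices provide $\Omega(V)$ independent such samples. Apply Lemma \ref{lem:spread} with $T=mn_*$, $r=1$ and $R=\ell^2$. It needs
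\[
O(\ell^{m+2}n_*)=O\big(n\,\ell^{2(m-1)(d+1)+m+5}\big)=o(V)
\]
samples, by the choice of $A_1$, and it fails with probability at most $2^{1-\ell^2}$.\hfill$\square$

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Let the fixed values form part $1$, and split the devices into parts $2,\dots,m$ of size $N$.

\emph{Step 1: A smooth choice of partners.} Let $(X_1,\dots,X_m)$ be a zero-sum coupling of $\lambda$. Couple it with a uniform index $t$ so that $\E\|y_t-X_1\|=O(h)$. Let $U_2,\dots,U_{m-1}$ be uniform on $\cL\cap[-\sqrt h,\sqrt h]^d$, independent of each other and of everything else. Define
\[
\xi_i=[X_i]+U_i\quad(2\le i<m),\qquad \xi_m=-y_t-\sum_{i=2}^{m-1}\xi_i .
\]
Let $P_t$ be the law of $(\xi_2,\dots,\xi_m)$ given $t$, and let $\lambda_i$ be the unconditional law of $\xi_i$. Each $\xi_i$ has $O(K)$ possible values. The point probabilities of $P_t$ are at most $\Lambda K^{-(m-2)}$, where $\Lambda=O(h^{-d(m-2)/2})$.

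Each $\lambda_i$ is within $O(\zeta)$ in total variation of the law of a device's value. For $i<m$, this follows from 1) of Assumption \ref{assu1}, since $h^{\gamma/2}=\zeta$. For $i=m$, write $\xi_m=[X_m]+E-\sum_iU_i$, where $E\in\cL$ is independent of the $U_i$ and $\E\|E\|=O(h)$. Shifting $U_2$ by $E$ changes its law by $O(\|E\|/\sqrt h)$ in total variation. So removing $E$ costs $O(\sqrt h)$, and the previous argument applies.

We may therefore replace part $i$ by independent samples from $\lambda_i$. This changes $O(\zeta N)$ values in expectation.

\emph{Step 2: A nearly regular hypergraph.} Put $D=\zeta^{-2m}$. Consider an index $t$ and one device from each other part, with values $a=(a_2,\dots,a_m)$. If $\lambda_i(a_i)\ge\zeta/K$ for all $i$, make this set an edge, independently, with probability
\[
\frac{D\,P_t(a)}{\prod_{i=2}^mN\lambda_i(a_i)}\le\frac{D\Lambda K}{(\zeta N)^{m-1}}=O\big(D\Lambda\zeta^{1-m}\ell^{-A_0}\big).
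\]
The quantities $D$, $\Lambda$ and $1/\zeta$ are bounded by powers of $\ell$ that do not depend on $A_0$. We fix $A_0$ so large that this probability is at most $\zeta/\ell$.

Every edge has sum zero. Given its own value, every vertex has expected degree at most $D$. The excluded values have $\lambda_i$-mass $O(\zeta)$, so the expected number of edges is $(1-O(\zeta))DN$.

Condition on one edge and its values. We bound the expected number of other edges that meet it in a given set of at least two vertices, $s$ of which are outside part $1$. If $s\le m-2$, then under $P_t$ any $s$ coordinates have point probabilities $O(\Lambda K^{-s})$. The expected number is then $O(D\Lambda(\zeta N)^{-s})$ if the set includes the vertex in part $1$, in which case $s\ge1$. Otherwise the bound is $N$ times larger, and $s\ge2$. In both cases it is at most $V^{-1+o(1)}$. If $s=m-1$, the other edge must use an equal fixed value. There are at most $\ell$ of those, so the expected number is at most $\zeta$.

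Thus an edge overlaps $O(\zeta)$ other edges in two or more vertices, in expectation. Edges that meet only at one vertex are independent given its value. Hence each degree has conditional variance at most $2D$, and its expected excess over $D$ is at most $\sqrt{2D}$. Delete all overlapping edges, and delete the excess edges at each vertex. What remains has maximum degree at most $D$ and $(1-O(\zeta))DN$ edges in expectation. It is linear, that is, any two edges share at most one vertex.

\emph{Step 3: The matching.} By \cite{mr}, the edges of a linear $m$-uniform hypergraph with maximum degree at most $D$ can be partitioned into $D+O(D^{1-1/m}\ln^4D)$ matchings. Here this number is $(1+O(\zeta))D$. So the maximum number of disjoint zero-sum $m$-tuples has expectation at least $(1-O(\zeta))N$. Changing one value changes this maximum by at most one. Therefore the same bound holds for the original devices. By McDiarmid's inequality, the maximum falls $\zeta N$ below its expectation with probability $\exp(-\Omega(\zeta^2N))=V^{-\omega(1)}$.\hfill$\square$

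\end{document}
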